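# A Local Lemma for Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Determinantal point processes (DPPs) are often combined with hard constraints, such as matchings or the forbidden configurations of a Markov random field. Gillenwater, Kulesza and Taskar introduced the softmax extension for MAP inference in this setting and left open how to round it. A more basic question is how much of a DPP survives the constraints at all. We prove a local lemma that addresses both questions, for every kernel and every down-closed constraint. Suppose that no item is likely to be blocked when items are drawn independently at a constant multiple of their marginals, and let $\kappa$ be the expected number of violations in that experiment. Then a sample from the DPP is feasible with probability at least $e^{-\kappa}$. Moreover, a deterministic polynomial-time algorithm finds a feasible set whose log-determinant is within an additive $\kappa+\varepsilon$ of the softmax value. We assume no dependency graph, no decay of correlations, and no lower bound on determinants. The local lemma holds for all distributions with a log-concave generating polynomial. For pairwise repulsive fields, a second argument bounds the normalizer of the product model with the correct leading constant.

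## 1 Introduction

Selecting a few good items that differ from one another is a recurring task in summarization, retrieval and experimental design. DPPs model it by scoring each set with a principal minor of a kernel matrix [1]. Finding the highest-scoring set is NP-hard [2], and applications usually add constraints: selected pairs must form a matching, or certain groups of items may not appear together.

Gillenwater, Kulesza and Taskar [3] proposed to handle such constraints by optimizing the softmax extension, a continuous objective with a closed form. Under constraints, their guarantee concerns a fractional point. They left rounding open and suggested adapting the contention resolution schemes of [4]. These schemes underlie the best guarantees for nonnegative submodular functions [5], but they fit determinants poorly. They discard a fraction of the selected items, and hence a fraction of the logarithm of the probability. They also require all principal minors to be at least one.

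Two other lines of work bear on the problem. The first uses capacity inequalities for stable and log-concave polynomials [6, 7, 8, 9]. It has recently produced single-exponential approximations for determinant maximization [10, 11], along with approximate counting [12]. These results allow one matroid constraint. A bipartite matching already requires two, and then even finding a nonsingular set of a given size includes three-dimensional matching.

The second line escapes such hardness by assuming that conflicts are sparse. The Lovász local lemma [13] and its algorithmic forms [14, 15] require a sparse dependency graph, which a DPP need not have. Their lopsided versions do not apply either, since repulsion makes one conflict *more* likely when others are excluded. Conflict-free sets can be guaranteed and counted when one item is drawn independently from each block of a partition [16, 17]. Topological methods extend existence to matroid bases [18]. However, a statement about bases shows only that some feasible minor is nonzero. It bounds neither that minor nor the total probability of the feasible sets.

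In this paper we prove a local lemma for the distribution itself. Up to a constant inflation of the marginals, imposing sparse constraints costs no more than the expected number of violations. This holds for the log-probability of feasibility, for the relative entropy needed to restore all marginals, and for the value of the rounded MAP solution. The bound has no separate dependence on the number of items, the rank, or the conditioning of the kernel.

Our algorithm follows directions of positive curvature of a potential function. The use of a concave reserve to create such directions appears in recent algorithms for the Kadison–Singer problem [19, 20, 21]. Counting directions through the trace of a covariance matrix appears in [10]. We add a way to charge only those items that come close to being blocked, and a curvature lemma under which the remaining items cost nothing. Our result for pairwise fields uses interlacing families [22, 23], keeping track of the total weight of the good leaves.

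## 2 Background

Let the items be $\{1,\dots,N\}$. A positive semidefinite kernel $L$ defines a DPP by $\Pr(Y)\propto\det(L_Y)$. For a vector $h$ and a set $Y$ we write $h^Y=\prod_{i\in Y}h_i$ and $h(Y)=\sum_{i\in Y}h_i$. We write $|x|=\sum_i x_i$, and $\mathbf 1_Y$ for the indicator vector of $Y$.

Let $\pi_z$ be the distribution that includes each item $i$ independently with probability $z_i$. The multilinear and softmax extensions are

$$F(z)=\mathbb E_{Y\sim\pi_z}\log\det(L_Y),\qquad \tilde F(z)=\log\mathbb E_{Y\sim\pi_z}\det(L_Y).$$

The second equals $\log\det(\operatorname{diag}(z)(L-I)+I)$ [3].

### 2.1 Log-concavity

A distribution $\mu$ on subsets is *log-concave* if its generating polynomial $g_\mu(h)=\sum_Y\mu(Y)h^Y$ has a concave logarithm on the positive orthant. DPPs are log-concave: if $L$ is the Gram matrix of vectors $b_i$, then $g_\mu(h)\propto\det(I+\sum_i h_ib_ib_i^\top)$.

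A nonzero real polynomial is *stable* if it does not vanish when all variables have positive imaginary part. A distribution with a stable generating polynomial is *strongly Rayleigh*. This class includes DPPs and fixed-size DPPs [24]. All strongly Rayleigh distributions are log-concave, and so is the uniform distribution on the bases of any matroid [9].

Log-concavity is preserved by reweighting items and by conditioning an item to be absent. If $\mu$ has marginals $y$ and covariance matrix $C$, then the Hessian of $\log g_\mu$ at the all-ones vector is $C-\operatorname{diag}(y)$. Therefore

$$0\preceq C\preceq\operatorname{diag}(y),\qquad C_{ii}=y_i(1-y_i).\tag{1}$$

## 3 MAP Inference

Let $\mathcal E$ be a family of *forbidden sets*, each of size at least two. A set is *feasible* if it contains no forbidden set. Every down-closed constraint has this form once infeasible single items are removed. The *load* on item $i$ is the polynomial

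$$B_i(h)=\sum_{e\in\mathcal E:\ i\in e}h^{e\setminus\{i\}}.$$

Fix $K=2^{30}$, a constant we have not tried to optimize. We call $x$ *locally sparse* if $B_i(Kx)\le1$ for every $i$, and we define

$$\kappa(x)=\sum_{e\in\mathcal E}(Kx)^e.$$

**Theorem 1.** *Let $\mu$ be a log-concave distribution whose marginal vector $x$ is locally sparse. There is a distribution $\nu$ on feasible sets, with marginals exactly $x$, such that $\mathrm{KL}(\nu\,\|\,\mu)\le\kappa(x)$. In particular,*

$$\Pr_{Y\sim\mu}(Y\text{ is feasible})\ge e^{-\kappa(x)}.$$

The hypothesis involves only single-item marginals, and the forbidden sets may have any sizes. We deduce the theorem from an algorithmic dual form.

**Theorem 2.** *Let $\mu$ and $x$ be as in Theorem 1. For any distribution $\pi$ of full support, any $c\in\mathbb R^N$ and any $\varepsilon\in(0,1)$, Algorithm 1 returns a feasible set $Y$ with*

$$\log\frac{\mu(Y)}{\pi(Y)}+c^\top(\mathbf 1_Y-x)\ge-\kappa(x)-\varepsilon.\tag{2}$$

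*The algorithm is deterministic. Given evaluation oracles for $g_\mu$, $g_\pi$ and the $B_i$, it takes time polynomial in $N$, $1/\varepsilon$ and $b$. Here $b$ bounds $\|c\|$ and the absolute logarithms of the nonzero probabilities of $\mu$ and $\pi$.*

We count operations on real numbers, including $\exp$ and $\log$. Below, "polynomial" refers to $N$, $1/\varepsilon$ and $b$. The proofs follow the references.

### 3.1 Potential ascent

Put $P_Y=\mu(Y)e^{c(Y)}$ and $Q_Y=\pi(Y)$. The algorithm maintains a set $V$ of undeleted items and two vectors $u,v\in\mathbb R^V$. Write $P(e^u)=\sum_{Y\subseteq V}P_Ye^{u(Y)}$, and similarly $Q(e^v)$. Let $y$ be the marginal vector of the distribution $\mu_u(Y)\propto P_Ye^{u(Y)}$ on subsets of $V$. The basic objective is

$$\Phi_0=\log P(e^u)-y^\top(u-v)-\log Q(e^v).$$

Since $\log P(e^u)$ is convex in $u$ with gradient $y$,

$$\Phi_0\le\log\frac{P(e^v)}{Q(e^v)}\le\max_{Y\subseteq V}\log\frac{P_Y}{Q_Y}.\tag{3}$$

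Each item also has a number $h_i$, an inflated marginal used to compute loads. Define

$$s_i=2^{20}y_i,\qquad \psi(s)=\frac{24s}{1+s^{1/4}},\qquad \chi(h)=\frac{h+h^{5/4}}3.$$

An item is in one of four states.

- A *deleted* item has $h_i=0$.
- An *accepted* item has $h_i=1$.
- A *dormant* item has $h_i=\psi(s_i)$.
- An *active* item has a free variable $h_i>0$, subject to $q_i:=(s_i+h_iB_i(h))/\chi(h_i)<1$.

Let $D$ and $A$ be the sets of dormant and active items. The items in $T=D\cup A$ are *pending*. The potential is

$$\Phi=\Phi_0-\sum_{i\in D}h_i\big(24B_i(h)+\tau\big)+\sum_{i\in A}\left[y_i\Big(\log\frac{s_i}{h_i}+s_i^{1/4}-2\Big)-\frac{\tau}{1-q_i}\right]-\sigma\|u-v\|^2.\tag{4}$$

We take $\tau=\varepsilon/(10N)$. We then choose a threshold $\delta\le\tau$, and finally $\sigma$, each a sufficiently small inverse polynomial.

The sum over $D$ is initially about $\kappa(x)$ or less. When the load on a dormant item becomes large, its term in this sum pays for activating it. From then on, the condition $q_i<1$ forces its marginal toward zero as its load approaches one.

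**Algorithm 1** Rounding by potential ascent

> **Input:** $\mu$, $\pi$, $c$, $\mathcal E$, $\varepsilon$
>
> Set $u=-c$ and $v=0$. Accept every $i$ with $\psi(s_i)\ge1$, and make the other items dormant.
>
> **While** an item is pending, apply the first available rule:
> 1. Delete a pending item with $y_i<\delta$.
> 2. Accept a pending item with $h_i\ge1$.
> 3. Activate a dormant item with $B_i(h)\ge1/24$, keeping its current $h_i$.
> 4. Increase $\Phi$ by a short step in $u$, $v$ and $(\log h_i)_{i\in A}$, as in Lemma 5.
>
> **Output:** a set $Y\subseteq V$ with $P_Y/Q_Y\ge P(e^v)/Q(e^v)$.

To find the output set, split both sums according to whether they include a given item, keep the part with the larger ratio, and repeat.

### 3.2 Approximation bound

Call a state of the algorithm *valid* if the accepted set is feasible, $\Phi\ge c^\top x-\kappa(x)-\varepsilon$, and

$$h_i<2\ \ (i\in T),\qquad B_i(h)<\tfrac1{12}\ \ (i\in D),\qquad q_i<1\ \ (i\in A).$$

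Call a step of Rule 4 *safe* if it does not decrease $\Phi$, keeps every $q_i<1$, and multiplies each $h_i$ by at most $e^{1/(4N)}$.

**Lemma 3.** *As long as the steps of Rule 4 are safe, every state is valid.*

It remains to show that ascent cannot stall. The main step is the following statement about quadratic forms. In its application, $\mathcal H$ bounds the Hessian of $\Phi$ from below near a stationary point.

**Lemma 4.** *Let $T$ be the disjoint union of $D$ and $A$, with $1\le|T|\le N$. Suppose $0<\gamma_i\le1/8$, $y_i=\gamma_i^4/256\ge\delta$ and $\rho_i\ge0$ for $i\in T$, with $\rho_i\ge\delta$ on $D$. Let $C$ satisfy (1), and let $C',S\succeq0$ have diagonals $C'_{ii}\le y_i(1-y_i)$ and $S_{ii}=\rho_iy_i$.*

*For $\eta,\zeta\in\mathbb R^T$, put $w=C\eta$. Let $\xi_i=w_i/y_i$ on $D$ and $\xi_i=\zeta_i$ on $A$. Define*

$$\begin{aligned}\mathcal H={}&-\eta^\top C\eta-\zeta^\top C'\zeta-\xi^\top S\xi+\sum_{i\in D}\Big[2w_i\zeta_i+(1+\gamma_i)\rho_i\frac{w_i^2}{y_i}\Big]\\&+\sum_{i\in A}(1+\gamma_i)\Big[\frac{w_i^2}{y_i}+(1+\rho_i)y_i\zeta_i^2\Big].\end{aligned}$$

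*Then any $|A|$ homogeneous linear equations in $(\eta,\zeta)$ have a unit-norm solution with $\mathcal H\ge\delta^5/(650N)$.*

**Lemma 5.** *In a valid state where Rule 4 is reached, one can compute in polynomial time a safe step that increases $\Phi$ by at least a fixed inverse polynomial.*

Theorem 2 follows from Lemmas 3 and 5 together with (3).

### 3.3 Rounding

We now return to the softmax extension. Discard items with $L_{ii}=0$. A point $z\in(0,1)^N$ defines the DPP

$$\mu(Y)=e^{-\tilde F(z)}\,\pi_z(Y)\det(L_Y).$$

Its marginals can be read from the gradient:

$$x_i=z_i+z_i(1-z_i)\,\partial_i\tilde F(z).$$

The constraints must be imposed on $x$. Section 4.2 shows that imposing them on $z$ gives no guarantee. Define the *calibrated* softmax value

$$G(x)=\tilde F(z)+\mathrm{KL}(\pi_x\,\|\,\pi_z).\tag{5}$$

**Corollary 6.** *Let $L$ be any positive semidefinite kernel. If $x$ is locally sparse, one can find in deterministic polynomial time a feasible set $Y$ with*

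$$\log\det(L_Y)\ge G(x)-\kappa(x)-\varepsilon.$$

*Furthermore, $G(x)\ge\max\{\tilde F(z),F(x)\}$. For every distribution $\lambda$ with marginals $x$, whether or not its sets are feasible,*

$$G(x)\ge\mathbb E_{Y\sim\lambda}\log\det(L_Y)-|x|.$$

If $L$ is positive definite, every $x\in(0,1)^N$ arises in this way. The corresponding $z$ minimizes the right side of (5), which is convex in the log-odds of $z$. The function $G$ is the log-capacity of [7, 8] minus the entropy of $\pi_x$.

### 3.4 Model combination

The authors of [3] also proposed multiplying a DPP by a Markov random field. For pairwise repulsive fields we obtain much better constants, and the interactions may be soft.

**Theorem 7.** *Let $\mu$ be strongly Rayleigh with marginals $x$. Let $a_{ij}=a_{ji}\in[0,1]$ satisfy $\sum_{j\ne i}a_{ij}x_j\le\alpha<1/8$ for every $i$. Put $\kappa_0=\sum_{i<j}a_{ij}\Pr_\mu(i,j\in Y)$. Then*

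$$\mathbb E_{Y\sim\mu}\prod_{\{i,j\}\subseteq Y}(1-a_{ij})\ge\exp\Big(-\frac{\kappa_0}{1-8\alpha}\Big).$$

The left side is the normalizer of the product model. For hard constraints, $\kappa_0$ is exactly the expected number of violations under $\mu$. The proof of this theorem does not give an efficient algorithm.

## 4 Examples

### 4.1 Matchings

Let the items be the edges of a graph, as in the matched summarization task of [3], and forbid pairs that share a vertex. Suppose the marginals at each vertex sum to at most $t$.

If $t<1/16$, Theorem 7 and negative correlation show that the DPP draws a matching with probability at least $\exp(-t|x|/(1-16t))$. If $t\le1/(2K)$, Corollary 6 finds a matching with log-determinant at least $G(x)-K^2t|x|-\varepsilon$. The loss per expected item is therefore $O(t)$, however large or small the minors of $L$ are.

### 4.2 Limits

*Calibration is necessary.* Take $L=tI$ and allow at most one item. For any fixed $a\in(0,1)$, the point $z=(a/N)\mathbf 1$ lies in the constraint polytope scaled by $a$. As $t\to\infty$ we have $\tilde F(z)\sim N\log t$, while the optimum is $\log t$. Thus no rounding scheme retains a constant fraction of $\tilde F$ under a condition on $z$ alone.

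*Sparsity is necessary.* There are graphs of maximum degree $d$, with vertices partitioned into blocks of size $2d-1$, that have no independent transversal [25]. Choosing one uniform item from each block is a fixed-size DPP, and it is never feasible. So the threshold $1/8$ in Theorem 7 cannot be raised above $1/2$.

*The exponent is necessary.* For independent items and disjoint forbidden sets, the probability of feasibility is $\prod_e(1-x^e)\le\exp(-\sum_e x^e)$. Hence Theorem 1 is optimal up to the value of $K$, and the leading constant in Theorem 7 is optimal as $\alpha\to0$.

## 5 Conclusion

We proved a local lemma for DPPs and other log-concave distributions, and used it to round the calibrated softmax extension for arbitrary kernels. Both guarantees are governed by the expected number of violated constraints. They require locally sparse marginals, so they do not give a worst-case approximation for tightly constrained instances. The constant $K$ is also far too large for direct practical use. Reducing it, and sampling efficiently from the constrained distribution throughout the sparse regime, remain open.

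## Supplementary Material

### A Proof of Lemma 3

**Bounds in a valid state.** For a dormant item, $h_i<2$ gives $s_i<1$, and hence $12s_i\le h_i\le24s_i$. For an active item,

$$s_i+h_iB_i(h)<\chi(h_i)\le h_i<2.\tag{6}$$

So every term of (4) other than $\Phi_0$ is nonpositive. Also $\kappa(x)\le\sum_iKx_iB_i(Kx)\le KN$. By (3), there is a polynomial $R\ge N$, independent of $\tau,\delta,\sigma$, that bounds $|\Phi_0|$, every $\log(P_Y/Q_Y)$, and the total magnitude of the other terms. In particular,

$$1-q_i\ge\tau/R,\qquad \sigma\|u-v\|^2\le R.\tag{7}$$

We now argue by induction on the steps.

**Initialization.** We have $y=x$, $\Phi_0=c^\top x$ and $h\le Kx/32$. Thus $B_i(h)\le1/32$ for all $i$. The accepted set is feasible, since a forbidden subset would give its members load at least one. Moreover,

$$24\sum_ih_iB_i(h)\le24\sum_e|e|\,32^{-|e|}(Kx)^e\le\kappa(x).$$

Taking $\sigma\|c\|^2\le\varepsilon/10$, we get $\Phi\ge c^\top x-\kappa(x)-\varepsilon/5$.

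**Acceptance.** Every pending item has $B_i(h)<1$, by validity or by (6). Since $h=1$ on accepted items, accepting $i$ completes no forbidden set. The rule lowers $h_i$ to one and removes nonpositive terms from (4). No load or $q_j$ increases, and $\Phi$ does not decrease.

**Activation.** The new ratio satisfies $q_i\le(h_i/12+h_i/12)/(h_i/3)=1/2$. Removing the dormant term gains at least $h_i$. Adding the active term loses at most $(\log24+2)y_i+2\tau\le h_i+2\tau$. All activations together therefore cost at most $\varepsilon/5$.

**Deletion.** Deleting $i$ conditions $\mu_u$ on an event of probability greater than $1-\delta$. Each other marginal changes by at most $\delta$ and grows by a factor of at most $(1-\delta)^{-1}$. The same bound on growth holds for each $h_j$. Hence the dormant sum and each $q_j$ grow by a factor of at most $(1-\delta)^{-N}$.

By (7), for small $\delta$ each $q_j$ stays below one, and these terms cost at most a polynomial times $\delta$. The function $t\log t$ is $\frac12$-Hölder on $[0,1]$, so the first part of each active term changes by $O(\sqrt\delta)$. Removing the terms belonging to $i$ can only increase $\Phi$.

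For the remaining term, write $\Phi_0=H(\mu_u)+\mathbb E_{\mu_u}f$, where $H$ is entropy and

$$f(Y)=\log\frac{P_Ye^{v(Y)}}{Q(e^v)}\le\log\frac{P_Y}{Q_Y}\le R.$$

Let $\Phi^0$ and $\Phi^1$ be the same expression with $\mu_u$ conditioned on $i\notin Y$ and on $i\in Y$. Then

$$\Phi_0=(1-y_i)\Phi^0+y_i\Phi^1+H(\mathrm{Bernoulli}(y_i)),\qquad \Phi^1\le2R.$$

Therefore $\Phi^0\ge\Phi_0-O(R\sqrt\delta)$. Removing from $Q(e^v)$ the sets that contain $i$ only increases this value. So for a small enough inverse polynomial $\delta$, chosen independently of $\sigma$, all deletions together cost at most $\varepsilon/2$.

**The remaining conditions.** The losses beyond $\kappa(x)$ total less than $\varepsilon$. At the start, and just before each use of Rule 4, pending items have $h_i<1$ and dormant items have $B_i(h)<1/24$. One safe step and at most $N$ deletions multiply these quantities by at most $e^{1/4}(1-\delta)^{-N^2}<2$. Thus every state is valid. ∎

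### B Proof of Lemma 4

Let $\Delta=\operatorname{diag}(y)$ and $M=\Delta-C$. Then $M\succeq0$ and $M_{ii}=y_i^2$. Split the items into

$$T_0=\{i\in D:\rho_i\le\gamma_i/4\},\qquad T_1=T\setminus T_0.$$

Set $\zeta_i=\eta_i$ on $T_0$, so that the free variables are $\eta$ and $\zeta_{T_1}$. Add the equations $w_i=y_i\zeta_i$ for $i\in D\cap T_1$. There are now $|T_1|$ equations in all.

**A lower bound on $\mathcal H$.** Define $r_i=(1+\gamma_i)\rho_i$ on $T_0$ and $r_i=0$ on $T_1$. On $T_1$ define

$$(\theta_i,\beta_i)=\begin{cases}\big(\gamma_i\rho_i/2,\ \gamma_i\rho_i/(2+2\rho_i)\big)&i\in D,\\(\gamma_i,\ \gamma_i)&i\in A.\end{cases}$$

Since $\gamma_i\le1/8$, and $\rho_i>\gamma_i/4$ on $D\cap T_1$, in both cases

$$\frac{\theta_i}{1+\theta_i}\ge\frac{\gamma_i^2}9,\qquad\frac{\beta_i}{1+\beta_i}\ge\frac{\gamma_i^2}9.\tag{8}$$

On solutions of the equations, the summand of $\mathcal H$ for $i\in T_1$ equals

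$$(1+\theta_i)w_i^2/y_i+(1+\beta_i)(1+\rho_i)y_i\zeta_i^2.$$

Write $-\eta^\top C\eta=\eta^\top C\eta-2\sum_iw_i\eta_i$. On $T_0$ the terms $-2w_i\eta_i$ cancel $2w_i\zeta_i$. Next apply

$$r_i\frac{w_i^2}{y_i}\ge2r_iw_i\eta_i-r_iy_i\eta_i^2\quad(i\in T_0),\qquad(1+\theta_i)\frac{w_i^2}{y_i}-2w_i\eta_i\ge-\frac{y_i\eta_i^2}{1+\theta_i}\quad(i\in T_1).$$

With $\tilde\eta_i=(1+r_i)\eta_i$, positivity of $M$ gives

$$\eta^\top C\eta+2\sum_ir_iw_i\eta_i\ge\sum_i(1+2r_i)y_i\eta_i^2-\tilde\eta^\top M\tilde\eta.$$

Thus $\mathcal H\ge\mathcal D-\mathcal S$ on solutions, where

$$\mathcal D=\sum_{T_0}(1+r_i)y_i\eta_i^2+\sum_{T_1}\Big[\frac{\theta_iy_i}{1+\theta_i}\eta_i^2+(1+\beta_i)(1+\rho_i)y_i\zeta_i^2\Big],$$

$$\mathcal S=\tilde\eta^\top M\tilde\eta+\zeta^\top C'\zeta+\hat\xi^\top S\hat\xi.$$

Here $\hat\xi_i=w_i/y_i$ on $T_0$ and $\hat\xi_i=\zeta_i$ on $T_1$. As forms in the free variables, $\mathcal D$ is positive definite and $\mathcal S$ is positive semidefinite.

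**A subspace.** On the coordinates $\eta_{T_1}$, choose a $\mathcal D$-orthonormal basis $f_k$ that diagonalizes $M$. Its eigenvalues $n_k=f_k^\top Mf_k$ satisfy

$$\sum_kn_k=\sum_{T_1}y_i\frac{1+\theta_i}{\theta_i}\le\sum_{T_1}\frac{9\gamma_i^2}{256}.$$

Let $U$ be spanned by the $f_k$ with $n_k\le1$, together with the coordinate vectors of $\eta_{T_0}$ and $\zeta_{T_1}$. Normalize these in $\mathcal D$. We bound $\dim U-\operatorname{tr}\mathcal S$, taking the trace in this basis.

- A coordinate $\zeta_i$ contributes at least $\beta_i/(1+\beta_i)$, because $C'_{ii}+S_{ii}\le(1+\rho_i)y_i$.
- Apart from the term in $S$, the retained $f_k$ together contribute at least $|T_1|-\sum_kn_k$.
- Apart from the term in $S$, a coordinate $\eta_i$ with $i\in T_0$ contributes at least

$$1-\frac{(1+r_i)^2y_i+1-y_i}{1+r_i}\ge r_i-r_i^2-2y_ir_i.$$

To bound the omitted terms, write $S$ as a sum of matrices $aa^\top$. For each $a$, let $d_i=a_i/y_i$ on $T_0$ and $d_i=0$ on $T_1$. When $\zeta_{T_1}=0$ we have $a^\top\hat\xi=d^\top C\eta$. The omitted trace for $aa^\top$ is therefore

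$$\sum_{i\in T_0}\frac{(Cd)_i^2}{(1+r_i)y_i}+\sum_{k:\,n_k\le1}(d^\top Cf_k)^2.$$

By (1), the first sum is at most $d^\top C\Delta^{-1}Cd\le d^\top Cd$. The vectors $d$ and $f_k$ have disjoint supports, so $d^\top Cf_k=-d^\top Mf_k$. The retained $f_k$ are $M$-orthogonal with $M$-norm at most one. Bessel's inequality bounds the second sum by $d^\top Md$. The total is at most $d^\top\Delta d=\sum_{T_0}a_i^2/y_i$. Summing over $a$ gives $\sum_{T_0}\rho_i$.

For $i\in T_0$,

$$r_i-r_i^2-2y_ir_i-\rho_i=\rho_i\big(\gamma_i-(1+\gamma_i)^2\rho_i-2y_i(1+\gamma_i)\big)\ge\rho_i\gamma_i/2.$$

Combining these bounds with (8), and using $\gamma_i\ge y_i\ge\delta$,

$$\dim U-\operatorname{tr}\mathcal S\ge|T_1|+\sum_{T_0}\frac{\rho_i\gamma_i}2+\sum_{T_1}\frac{\gamma_i^2}{18}\ge|T_1|+\frac{\delta^2}{18}.$$

**Conclusion.** Relative to $\mathcal D$, the form $\mathcal D-\mathcal S$ on $U$ has at most $2N$ eigenvalues, each at most one. By the last display, at least $|T_1|+1$ of them are at least $\delta^2/(36N)$. The span of the corresponding eigenvectors contains a nonzero solution of the $|T_1|$ equations.

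Every coefficient of $\mathcal D$ is at least $\delta^3/9$, and $\zeta=\eta$ on $T_0$. Hence $\mathcal D\ge\delta^3\|(\eta,\zeta)\|^2/18$, and the claim follows. ∎

### C Proof of Lemma 5

When Rule 4 is reached, every pending item has $y_i\ge\delta$ and $s_i\le h_i<1$. Put $\gamma_i=s_i^{1/4}/8$, so that $\gamma_i\le1/8$ and $y_i=\gamma_i^4/256$. Let $\ell_i=\log h_i$ for $i\in A$, and write

$$\Phi=\Phi_0+\Psi(y,\ell)-\sigma\|u-v\|^2.$$

**Smoothness.** Derivatives of fixed positive order of a log-partition function on $\{0,1\}^N$ are polynomially bounded. This applies to $\log P(e^u)$ and $\log Q(e^v)$, and to $\log y_i$, which is a difference of two such functions. It also applies to the logarithm of each nonzero load, as a function of $\log h$. The derivatives of $\log\psi(s)$ in $\log s$ are bounded.

Together with (7), this gives a polynomial $\Lambda$ with the following properties. Within distance $1/\Lambda$ of the current $(u,v,\ell)$, all $q_i$ stay below one and each $h_i$ grows by a factor of at most $e^{1/(4N)}$. In the same ball, the first three derivatives of $\Phi$ are bounded by $\Lambda$.

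If $\|\nabla\Phi\|>\sigma$, a gradient step of length $\sigma/\Lambda$ gains at least $\sigma^2/(2\Lambda)$. So assume $\|\nabla\Phi\|\le\sigma$. Call a quantity *negligible* if its magnitude is at most $\sigma^{1/4}$ times a polynomial independent of $\sigma$.

**The second derivative.** Take a unit vector $(\eta,\zeta)$ supported on $T$, and move along $(u+t\eta,\ v+t\zeta,\ \ell+t\zeta_A)$. Let $C$ be the covariance of $\mu_u$. Let $C'$ be the covariance of the distribution proportional to $Q_Ye^{v(Y)}$. Then $y'=w=C\eta$, and

$$\Phi''=-\eta^\top C\eta+2w^\top\zeta-\zeta^\top C'\zeta+\Psi''+g^\top y''-2\sigma\|\eta-\zeta\|^2.\tag{9}$$

Here $g=\nabla_y\Psi-(u-v)$, and $\Psi''$ is taken along the straight line $(y+tw,\ \ell+t\zeta_A)$.

The last term of (9) is negligible. Since $\nabla_u\Phi=Cg-2\sigma(u-v)$,

$$g^\top Cg\le\sigma\|g\|+2\sigma g^\top(u-v)\le\sigma\|g\|+\tfrac\sigma2\|\nabla_y\Psi\|^2.$$

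The norm of $\nabla_y\Psi$ has a polynomial bound independent of $\sigma$, and $\|u-v\|\le\sqrt{R/\sigma}$. With $\bar Y=\mathbf 1_Y-y$, we have

$$|g^\top y''|=\big|\mathbb E_{\mu_u}[(\eta^\top\bar Y)^2(g^\top\bar Y)]\big|\le N\sqrt{g^\top Cg}.$$

So $g^\top y''$ is negligible too.

The bound on $\nabla_v\Phi$ shows that the marginals underlying $C'$ differ from $y$ by at most $\sigma+2\sqrt{\sigma R}$. On $T$ we have $y_i(1-y_i)\ge\delta/2$. After scaling $C'$ at negligible cost, we may therefore assume $C'_{ii}\le y_i(1-y_i)$ on $T$.

**The curvature of $\Psi$.** Impose the $|A|$ linear equations $q_i'=0$. Set $m_i=\tau/((1-q_i)^2\chi(h_i))$. The second derivative of $-\tau/(1-q_i)$ along the straight line is then

$$-m_i\big(h_iB_i(h)\big)''+m_iq_i\,\frac{d^2\chi(e^{\ell_i})}{d\ell_i^2}\,\zeta_i^2.\tag{10}$$

Treat the $m_i$ as constants and collect the load terms into

$$\Omega(h)=\sum_{i\in D}h_i\big(24B_i(h)+\tau\big)+\sum_{i\in A}m_ih_iB_i(h).$$

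This is a multiaffine polynomial with nonnegative coefficients. Let $\omega_e$ be the current value of its term with variable set $e$, and let $d_i=\sum_{e\ni i}\omega_e$. Put $\lambda_i=1$ on $A$, and on $D$ put

$$\lambda_i=\frac{s_i\psi'(s_i)}{\psi(s_i)}=1-\frac{s_i^{1/4}}{4(1+s_i^{1/4})}\in[7/8,\ 1-\gamma_i].$$

Define $S_{ij}=\lambda_i\lambda_j\sum_{e\ni i,j}\omega_e$ and $\rho_i=\lambda_i^2d_i/y_i$. Then $S\succeq0$ and $S_{ii}=\rho_iy_i$. On $D$ we have $d_i\ge\tau h_i$, so $\rho_i\ge\tau\ge\delta$.

With $\xi$ as in Lemma 4, $(\log h_i)'=\lambda_i\xi_i$. On $A$ the second derivative of $\log h_i$ is zero. On $D$, since $\lambda_i$ decreases with $s_i$,

$$(\log h_i)''\le-\lambda_i\xi_i^2\le-(1+\gamma_i)\lambda_i^2\xi_i^2.$$

Differentiating each term of $\Omega$ now gives

$$-\Omega''\ge-\xi^\top S\xi+\sum_{i\in D}(1+\gamma_i)\rho_i\,w_i^2/y_i.$$

For $i\in A$, direct calculation using $s_i\le h_i\le1$ gives

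$$\frac{d^2\chi(e^{\ell_i})}{d\ell_i^2}=\Big(1+\frac{5h_i^{1/4}}{16+20h_i^{1/4}}\Big)h_i\chi'(h_i)\ge(1+\gamma_i)h_i\chi'(h_i).$$

Also $\partial\Phi/\partial\ell_i=m_iq_ih_i\chi'(h_i)-d_i-y_i$. So the last term of (10) is at least $(1+\gamma_i)(1+\rho_i)y_i\zeta_i^2$, up to a negligible error.

Finally, the second derivative of $y_i(\log(s_i/h_i)+s_i^{1/4}-2)$ is

$$\big(1+\tfrac5{16}s_i^{1/4}\big)\frac{w_i^2}{y_i}-2w_i\zeta_i\ge(1+\gamma_i)\frac{w_i^2}{y_i}-2w_i\zeta_i.$$

Its cross term cancels the corresponding term in (9).

**The step.** We have shown that $\Phi''\ge\mathcal H$ up to a negligible error whenever the equations $q_i'=0$ hold. The principal submatrix of $C$ on $T$ satisfies (1). By Lemma 4, for small enough $\sigma$ some such direction has $\Phi''\ge\delta^5/(700N)$.

This direction has squared norm at most two in $(u,v,\ell)$. Hence the Hessian has an eigenvalue of at least $2\omega$, where $\omega=\delta^5/(2800N)$. Compute a unit vector with curvature at least $\omega$, and choose its sign so that the first-order change is nonnegative. A step of length $\omega/\Lambda$ is safe, and by Taylor's theorem it gains at least $\omega^3/(3\Lambda^2)$.

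All required derivatives can be obtained from the oracles, since derivatives of multiaffine polynomials are finite differences. ∎

### D Proofs of Theorems 1 and 2 and Corollary 6

**Theorem 2.** Rules 1–3 are used at most $2N$ times. By Lemmas 3 and 5 and the upper bound (3), Rule 4 is used polynomially many times. At termination $V$ is the accepted set, so all its subsets are feasible. The output satisfies

$$\log(P_Y/Q_Y)\ge\Phi_0\ge\Phi\ge c^\top x-\kappa(x)-\varepsilon,$$

which is (2). ∎

**Theorem 1.** Let $Z(c)=\sum_{Y\text{ feasible}}\mu(Y)e^{c(Y)}$. This is positive by Theorem 2. Consider the distribution $\mu(Y)e^{c(Y)}/Z(c)$ on feasible sets. Let $\pi$ be its mixture with the uniform distribution on all sets, with weights $1-\varepsilon$ and $\varepsilon$. Applying (2) and letting $\varepsilon\to0$ gives

$$\log Z(c)-c^\top x\ge-\kappa(x)\qquad\text{for every }c.$$

The case $c=0$ is the probability bound. By maximum-entropy duality [26], the minimum of $\mathrm{KL}(\nu\,\|\,\mu)$ over distributions on feasible sets with marginals $x$ equals $\sup_c(c^\top x-\log Z(c))$. This supremum is infinite if no such distribution exists. We have shown that it is at most $\kappa(x)$. ∎

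**Corollary 6.** Each $x_i$ lies in $(0,1)$, because both $\emptyset$ and $\{i\}$ have positive probability. The function $\log(\pi_x(Y)/\pi_z(Y))$ is affine in $\mathbf 1_Y$, and its value at $x$ is $\mathrm{KL}(\pi_x\,\|\,\pi_z)$. If $c$ is its gradient, then

$$\log\det(L_Y)=G(x)+\log\frac{\mu(Y)}{\pi_x(Y)}+c^\top(\mathbf 1_Y-x).\tag{11}$$

Apply Theorem 2 with $\pi=\pi_x$. For rational $L$ and $z$, the parameter $b$ is polynomial in the input length.

Clearly $G(x)\ge\tilde F(z)$. Averaging (11) under $\pi_x$ gives $F(x)=G(x)-\mathrm{KL}(\pi_x\,\|\,\mu)\le G(x)$.

For the last claim, log-concavity gives $g_\mu(h)\le\exp(\sum_ix_i(h_i-1))$. Take $h_i=1/x_i$ on $Y$ and $h_i=0$ elsewhere to get $\mu(Y)\le e^{|Y|-|x|}x^Y$. Hence

$$\mathbb E_{Y\sim\lambda}\log\frac{\mu(Y)}{\pi_x(Y)}\le-\sum_i(1-x_i)\log(1-x_i)\le|x|.$$

Averaging (11) under $\lambda$ completes the proof. ∎

### E Proof of Theorem 7

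We use five standard facts.

- **(a)** Every strongly Rayleigh distribution is a projection of one supported on sets of a fixed size [24].
- **(b)** A multiaffine stable polynomial satisfies $\partial_ip\,\partial_jp\ge p\,\partial_i\partial_jp$ on $\mathbb R^N$ [27].
- **(c)** For $a\ge0$, the operator $1-a\,\partial_i\partial_j$ preserves stability of multiaffine polynomials. This follows from the Borcea–Brändén criterion [27], since $(z_i+w_i)(z_j+w_j)-a$ is stable.
- **(d)** Suppose two polynomials have the same degree and positive leading coefficients, and all their convex combinations are real-rooted. Then they have a common interlacing. In particular, the second-largest root of each is at most the largest root of their sum [22].
- **(e)** The matching polynomial of a graph with nonnegative edge weights is real-rooted, and deleting a vertex does not increase its largest root [28].

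By (a), we may assume that $g_\mu$ is homogeneous of degree $k$, giving the added items no interactions. We may also assume $\alpha>0$. Put $\mathcal T=\prod_{i<j}(1-a_{ij}\partial_i\partial_j)$ and $m_p(t)=(\mathcal Tp)(t\mathbf 1)$. For a monomial $p=z^Y$, this is the weighted matching polynomial $m_Y$ of the graph induced on $Y$.

**Step 1: a barrier bound.** Let $p$ be multiaffine, stable, and positive at all points $w\ge z$. Suppose $\partial_l\log p(z)\le\phi_l$ for all $l$. Let $d$ be the vector with $d_i=2a\phi_j$, $d_j=2a\phi_i$, and zeros elsewhere. We claim that $\hat p=(1-a\,\partial_i\partial_j)p$ has the same properties at $z+d$, with the same $\phi$.

Write $f_l=\partial_lp/p$ and $f_{ij}=\partial_i\partial_jp/p$. Positivity of $p$ makes these nonnegative for $w\ge z$. By (b), each $f_l$ is nonincreasing there, and $f_{ij}\le f_if_j$. Therefore

$$\varrho(w):=\frac{\hat p(w+d)}{p(w)}=1+d_if_i+d_jf_j+(d_id_j-a)f_{ij}\ge1+d_jf_j.$$

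This proves positivity. It also gives

$$\partial_i\log\hat p(z+d)=\frac{f_i+d_jf_{ij}}{\varrho}\le f_i\le\phi_i,$$

and the case of $j$ is symmetric.

For $l\notin\{i,j\}$, let $E_i=-\partial_lf_i\ge0$, $E_j=-\partial_lf_j\ge0$ and $E=-\partial_lf_{ij}$, all evaluated at $z$. Moving $z_l$ by $t$ changes each of $f_i,f_j,f_{ij}$ by $t/(1+tf_l)$ times its derivative. So (b) and continuity give

$$(f_i-sE_i)(f_j-sE_j)\ge f_{ij}-sE\qquad\text{for all }s\in\mathbb R.$$

Taking the discriminant,

$$(E_if_j+E_jf_i-E)^2\le4E_iE_j(f_if_j-f_{ij})\le(E_if_j+E_jf_i)^2.$$

Thus $0\le E\le2(E_if_j+E_jf_i)$, and $\partial_l\varrho\le-d_iE_i-d_jE_j+aE\le0$. This proves the claim.

Start with $p=g_\mu$ at $z=t_0\mathbf 1$, where $t_0=\sqrt{2\alpha}$. By homogeneity we can take $\phi_l=x_l/t_0$. After applying the claim to every pair, each coordinate is at most $t_0+2\alpha/t_0=\sqrt{8\alpha}$.

Hence $m_{g_\mu}$ has only real roots, all at most $\sqrt{8\alpha}$. It is even or odd, and it begins $t^k-\kappa_0t^{k-2}$. Its positive roots $t_r$ therefore satisfy $\sum_rt_r^2=\kappa_0$, and

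$$m_{g_\mu}(1)=\prod_r(1-t_r^2)\ge\exp\Big(-\frac{\kappa_0}{1-8\alpha}\Big).\tag{12}$$

**Step 2: from roots to probability.** Let $p=\sum_Yp_Yz^Y$ be stable and homogeneous of degree $k$, with nonnegative coefficients. We claim that if all roots of $m_p$ are below one, then

$$\sum_Yp_Y\prod_{\{i,j\}\subseteq Y}(1-a_{ij})\ge m_p(1).\tag{13}$$

We use induction on the number of monomials. For a single monomial $z^Y$, fact (e) gives $m_X(1)>0$ for all $X\subseteq Y$. The recurrence

$$m_X(1)=m_{X\setminus\{i\}}(1)-\sum_{j\in X\setminus\{i\}}a_{ij}\,m_{X\setminus\{i,j\}}(1)$$

shows first that $m_X(1)$ is nonincreasing in $X$. It then gives

$$m_X(1)\le m_{X\setminus\{i\}}(1)\Big(1-\sum_{j\in X\setminus\{i\}}a_{ij}\Big)\le m_{X\setminus\{i\}}(1)\prod_{j\in X\setminus\{i\}}(1-a_{ij}).$$

Iterating proves (13) in this case.

Otherwise, split $p=p^0+p^1$ into two nonzero parts according to whether a monomial contains some variable $z_i$. Every convex combination of the parts is stable, by rescaling $z_i$ and taking limits. By (c) and (d), each of $m_{p^0}$ and $m_{p^1}$ has at most one root in $[1,\infty)$, counted with multiplicity.

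A part with no such root satisfies (13) by induction. A part with one such root has a nonpositive right side in (13), so it satisfies (13) as well. Adding the two inequalities proves the claim.

Applying (13) to $g_\mu$ and using (12) proves the theorem. ∎
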